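\documentclass[oneside,a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\tilde{\mathrm{E}}}
\newcommand{\EV}{\mathrm{E}_V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{\underline{s}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Sharp worst-case orders for the time discretisation of the
non-linear filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the order $m$ time discretisation of the non-linear filter that
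Crisan, Lobbe and Ortiz-Latorre proved to be robust in total variation. We
determine its worst-case order of convergence in mean over all systems with
independent noises, $C_b^\infty$ coefficients and initial moments of all orders.
Degenerate signals are allowed. In total variation the order is exactly $m/2$,
and for a single bounded Borel test function it is exactly $(m+1)/2$. More
generally, we compute the order, uniformly over the test functions bounded by one
with any given concave modulus of continuity. It is $m$ for every H\"older
modulus, and lies between $m/2$ and $(m+1)/2$ for every other modulus. The lower
bound in total variation comes from a smooth three-dimensional signal whose
terminal value determines its entire path on an event of probability close to
one. For such a signal, no approximation that reads the observation at $n$
prescribed times has mean total variation error $o(n^{-1/2})$.
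\end{abstract}

\section{Introduction}
\label{sec:intro}

The robust formulation of non-linear filtering goes back to Clark~\cite{clark}
and Davis~\cite{davis}. It regards the filter as a continuous function of the
observation path, and was motivated from the start by computation. Any
computation also requires a discretisation in time. Picard~\cite{picard} proved
that replacing the log-likelihood by a Riemann sum gives an approximation of
order one. Tanaka~\cite{tanaka} showed that this order holds for each measurable
test function with suitable moments, without any ellipticity of the signal.

For every positive integer $m$, Crisan and Ortiz-Latorre~\cite{col} constructed a
discretisation that has order $m$ for test functions of class $C^{m+1}$. Crisan,
Lobbe and Ortiz-Latorre~\cite{clo} then proved that these discretisations are
robust. Their result covers all bounded Borel test functions, and gives local
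Lipschitz continuity of the discretised filter in total variation. Thus
robustness is known in a strong norm, while high order accuracy is known for one
smooth test function at a time. We ask how much of the accuracy survives when
the test functions are rough, or when the error is measured by a distance between
probability measures.

When one approximates the law of a diffusion, rates for smooth test functions can
be transferred to measurable ones under conditions of H\"ormander type; see
\cite{bt,bcp,rey}. In the filtering functionals the signal itself is not
discretised, and Tanaka's theorem suggests that no such condition is needed. We
show that this is false for every $m\geq2$, and false in total variation even for
Picard's filter. The worst-case order over systems with smooth bounded
coefficients is $m/2$ in total variation and $(m+1)/2$ for a single bounded Borel
function. We also find the worst-case order for every concave modulus of
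continuity. For $m\geq2$ the answer has a gap: any H\"older modulus restores the
full order $m$, and no other modulus gives more than $(m+1)/2$.

The main example is a diffusion in $\R^3$ that writes the values of its driving
Brownian motion, as digits, into its last coordinate. Smooth equations with a
clock coordinate were used in \cite{hhj,jmy} to produce arbitrarily slow
convergence. Those examples amplify small errors by means of unbounded
derivatives. Here all derivatives are bounded, so the hypotheses of~\cite{col}
hold for every $m$, and the information is stored at very small amplitudes. The
same signal gives a lower bound of Clark--Cameron type~\cite{cc} for all methods
that sample the observation at prescribed times.

The paper proceeds as follows. Section~\ref{sec:prelim} recalls the filtering
problem, the discretisation and the known order of approximation.
Section~\ref{sec:main} states our results, Theorems~\ref{thm:tv}
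and~\ref{thm:modulus}, and Section~\ref{sec:proof} proves them. We first
linearise the error in Lemma~\ref{lem:linear}. In Lemma~\ref{lem:skorokhod} we
remove the stochastic integral with respect to the observation, using the
Skorokhod integral as Tanaka does. Lemmas~\ref{lem:finite}
and~\ref{lem:signature} bound the part of the error that can be seen through a
finite partition and through finitely many iterated integrals. These two
estimates yield the upper bounds in Lemma~\ref{lem:upper}. The signal that
records its path is constructed in Lemma~\ref{lem:memory}. Two simpler examples,
in Lemmas~\ref{lem:window} and~\ref{lem:orderm}, complete the argument.

Our results mark the limits of any improvement of \cite{col,clo} in this
direction. For smooth coefficients, the regularity of bounded test functions can
be lowered from $C^{m+1}$ to any H\"older class, with the supremum over the class
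inside the expectation. For $m\geq2$ it can be lowered no further without an
additional assumption on the system.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The filtering problem}

We take the time horizon to be $1$. On a filtered probability space
$(\Omega,\mathcal F,P)$ consider
\[
 X_s=X_0+\int_0^s f(X_r)\,dr+\int_0^s\sigma(X_r)\,dV_r,\qquad
 Y_s=\int_0^s h(X_r)\,dr+W_s .
\]
The signal $X$ takes values in $\R^{d_X}$, the processes $V$ and $W$ are standard
Brownian motions of dimensions $d_V$ and $d_Y$, and $X_0,V,W$ are independent.
Let $C_b^\infty$ be the class of smooth functions that are bounded together with
each of their derivatives. We call the system \emph{smooth} if
$f,\sigma,h\in C_b^\infty$ and $X_0$ has moments of all orders. The filter $\pi$
is the conditional law of $X_1$ given $(Y_s)_{s\leq1}$.

Put $Y^0_s=V^0_s=s$, $h_0=-\frac12\sum_{i\geq1}h_i^2$ and
\[
 \xi=\sum_{i=0}^{d_Y}\int_0^1h_i(X_s)\,dY^i_s,\qquad Z=e^{\xi}.
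\]
Under the measure $\tilde P$ defined by $dP=Z\,d\tilde P$, the process $Y$ is a
Brownian motion independent of $(X_0,V)$, and $(X_0,V)$ keeps its law $P_V$. We
write $\tE$ for the expectation and $\|\cdot\|_p$ for the $L^p$-norm under
$\tilde P$, and $\EV$ for integration over $(X_0,V)$ with $Y$ held fixed. The
Kallianpur--Striebel formula~\cite{bc} reads
\[
 \pi(\varphi)=\rho(\varphi)/\rho(\one),\qquad \rho(\varphi)=\EV[\varphi(X_1)Z].
\]

\subsection{High order time discretisation of the filter}

Let $\tau=\{0=t_0<\dots<t_n=1\}$ be a partition with steps
$\delta_j=t_{j+1}-t_j$ and mesh $\delta=\max_j\delta_j$. For $s\in[t_j,t_{j+1})$
put $\us=t_j$ and $\delta(s)=\delta_j$, and let $\underline1=1$. For a
multi-index $\alpha\in\{0,\dots,d_V\}^k$ of length $|\alpha|=k$, define the
iterated It\^o integral
\[
 I_\alpha(\gamma)_{u,s}=\int_{u<r_1<\dots<r_k<s}\gamma_{r_1}\,
 dV^{\alpha_1}_{r_1}\cdots dV^{\alpha_k}_{r_k},\qquad
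 I_\emptyset(\gamma)_{u,s}=\gamma_s .
\]
Let $L^0$ be the generator of $X$, let $L^a=\sum_k\sigma_{k,a}\partial_k$ for
$a\geq1$, and let $L^\alpha=L^{\alpha_1}\cdots L^{\alpha_k}$. Set
\[
 \xi^m(j)=\sum_{i=0}^{d_Y}\sum_{|\alpha|<m}L^\alpha h_i(X_{t_j})
 \int_{t_j}^{t_{j+1}}I_\alpha(\one)_{t_j,s}\,dY^i_s,\qquad
 \Gamma_{m,\delta}(z)=\frac{z}{1+(z/\delta)^{2m}} .
\]
The discretised log-likelihood of \cite[Section~2.2]{clo} is
\[
 \bar\xi=\begin{cases}\sum_j\xi^m(j),&m=1,2,\\[2pt]
 \sum_j\bigl\{\xi^2(j)+\Gamma_{m,\delta_j}\bigl(\xi^m(j)-\xi^2(j)\bigr)\bigr\},
 &m>2.\end{cases}
\]
With $Z^{\tau,m}=e^{\bar\xi}$ and
$\rho^{\tau,m}(\varphi)=\EV[\varphi(X_1)Z^{\tau,m}]$, the discretised filter is
the probability measure $\pi^{\tau,m}=\rho^{\tau,m}/\rho^{\tau,m}(\one)$. For
smooth systems the known results read as follows.

\begin{theorem}[\cite{col} and {\cite[Theorems 1 and 2, Corollary 3]{clo}}]
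\label{thm:known}
For each bounded $\varphi$ with $m+1$ bounded continuous derivatives,
$\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|=O(\delta^m)$. Moreover, $\pi^{\tau,m}$ has
a version that is a locally Lipschitz function of the observation path, from the
supremum norm to the total variation norm.
\end{theorem}

\section{Sharp order of the approximation}
\label{sec:main}

A \emph{modulus} is a non-decreasing concave function
$\omega\colon(0,\infty)\to(0,2]$, extended by $\omega(0)=0$. Let $\cB_\omega$ be
the set of Borel functions on $\R^{d_X}$ with $|\varphi|\leq1$ and
$|\varphi(x)-\varphi(x')|\leq\omega(|x-x'|)$. For a signed measure $\mu$ put
\[
 \|\mu\|_\omega=\sup_{\varphi\in\cB_\omega}|\mu(\varphi)| .
\]
The choice $\omega\equiv2$ gives the total variation norm $\|\cdot\|_\TV$, and
$\omega(u)=\min\{u,2\}$ gives the bounded Lipschitz norm. Our first result
contains the main lower bounds.

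\begin{theorem}
\label{thm:tv}
Let $m$ be a positive integer.
\begin{enumerate}[label=\roman*)]
\item For every smooth system, $\E\|\pi-\pi^{\tau,m}\|_\TV=O(\delta^{m/2})$.
\item There are a smooth system with $d_X=3$, $d_V=d_Y=1$, $X_0=0$, and constants
$c,C,\delta_0>0$, such that for every modulus $\omega$ and every partition with
$n$ intervals and mesh $\delta\leq\delta_0$,
\[
 \E\|\pi-\pi^{\tau,m}\|_\omega\geq c\,n^{-m/2}\,\omega\bigl(e^{-Cn\log n}\bigr).
\]
In particular, $\E\|\pi-\pi^{\tau,m}\|_\TV\geq c\,n^{-m/2}$.
\item There are a smooth system of the same dimensions and $c>0$ such that
$\E\|\pi-\hat\pi\|_\TV\geq c\,n^{-1/2}$ whenever the probability measure
$\hat\pi$ is a measurable function of the values of $Y$ at $n\geq1$ deterministic
times.
\end{enumerate}
\end{theorem}

Part i) follows from strong error estimates of the kind already found
in~\cite{col}. Part ii) says that these cannot be improved, however the partition
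points are placed. By i) and iii), Picard's filter has the best possible
worst-case order in total variation among all methods that sample at prescribed
times, and that order is $1/2$.

We now define the worst-case orders. Let $p_m(\omega)$ be the supremum of all $p$
such that
\[
 \E\|\pi-\pi^{\tau,m}\|_\omega=O(\delta^p)\quad\text{as }\delta\to0
\]
for every smooth system. Let $q_m(\omega)$ be the supremum of all $p$ such that
$\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|=O(\delta^p)$ for every smooth system and
every single $\varphi\in\cB_\omega$. Clearly $p_m(\omega)\leq q_m(\omega)$. We
call $\omega$ \emph{H\"older} if $\omega(u)\leq Cu^\theta$ for some $C$ and some
$\theta\in(0,1]$, and we set
\[
 \beta(\omega)=\sup\Bigl\{b\geq0:\ \sup_{0<u\leq1/2}\omega(u)\log^b(1/u)<\infty
 \Bigr\}\in[0,\infty].
\]

\begin{theorem}
\label{thm:modulus}
Let $m$ be a positive integer and let $\omega$ be a modulus.
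\begin{enumerate}[label=\roman*)]
\item If $\omega$ is H\"older, then $p_m(\omega)=q_m(\omega)=m$. Moreover,
$\E\|\pi-\pi^{\tau,m}\|_\omega=O(\delta^m)$ for every smooth system.
\item If $\omega$ is not H\"older, then
\[
 p_m(\omega)=\frac m2+\min\Bigl\{\beta(\omega),\frac12\Bigr\},\qquad
 q_m(\omega)=\frac{m+1}2 .
\]
Moreover, $\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|=O(\delta^{(m+1)/2})$ for every
smooth system and every bounded Borel function $\varphi$.
\end{enumerate}
\end{theorem}

The following consequence is immediate.

\begin{corollary}
Let $m\geq2$. No modulus has a worst-case order strictly between $(m+1)/2$ and
$m$. For every $p>(m+1)/2$ there are a smooth system and a bounded uniformly
continuous $\varphi$ for which $\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|$ is not
$O(\delta^p)$.
\end{corollary}

\begin{remark}
The signals in our lower bounds are degenerate, as Theorem~\ref{thm:known}
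permits. We make no claim about the sharp order for elliptic signals. The upper
bounds assume more smoothness of the coefficients than~\cite{col} does. For a
general non-H\"older modulus we do not decide whether the supremum defining
$p_m(\omega)$ is attained.
\end{remark}

\section{Proof of the sharp order of the approximation}
\label{sec:proof}

Throughout, the system is smooth and $\delta$ is sufficiently small. Positive
constants $c,C$ may change from line to line, and never depend on the partition.
The filtration of $(X_0,V)$ is denoted by $(\mathcal F^V_s)$. Suprema over
$\cB_\omega$ are measurable, because $\cB_\omega$ is separable in $L^2$ of the law
of $X_1$.

\subsection{Linearisation of the error}

Put $\nu=\rho-\rho^{\tau,m}$. Then
$\rho(\one)(\pi-\pi^{\tau,m})=\nu-\nu(\one)\pi^{\tau,m}$, and $\rho(\one)$ is the
density of $P$ with respect to $\tilde P$ on the $\sigma$-field of $Y$. Hence, for
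every test function with $|\varphi|\leq1$, which may depend measurably on $Y$,
\begin{equation}
\label{eq:normalise}
 \Bigl|\,\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|-\tE|\nu(\varphi)|\,\Bigr|
 \leq\tE|\nu(\one)|,
 \qquad\text{and}\qquad
 \E\|\pi-\pi^{\tau,m}\|_\omega\leq2\tE\|\nu\|_\omega .
\end{equation}
The It\^o--Taylor formula \cite[Theorem~5.5.1]{kp} gives
\[
 e_i(s):=h_i(X_s)-\sum_{|\alpha|<m}L^\alpha h_i(X_{\us})I_\alpha(\one)_{\us,s}
 =\sum_{|\alpha|=m}I_\alpha\bigl(L^\alpha h_i(X_\cdot)\bigr)_{\us,s}.
\]
Let $|\alpha|_0$ be the number of zeros in $\alpha$. For $p\geq2$ the
Burkholder--Davis--Gundy inequality gives
$\|I_\alpha(\gamma)_{u,s}\|_p\leq
C(s-u)^{(|\alpha|+|\alpha|_0)/2}\sup_{u\leq r\leq s}\|\gamma_r\|_p$. Also,
$I_\alpha(\gamma)_{u,s}$ is centred given $\mathcal F^V_u$ unless all entries of
$\alpha$ vanish. Therefore
\begin{equation}
\label{eq:e}
 \|e_i(s)\|_p\leq C\delta(s)^{m/2},\qquad
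 \bigl|\tE[e_i(s)\mid\mathcal F^V_{\us}]\bigr|\leq C\delta^m .
\end{equation}
Define
\[
 \Delta=\sum_{i=0}^{d_Y}\int_0^1e_i(s)\,dY^i_s,\qquad
 A=\Bigl(\sum_j\delta_j^{m+1}\Bigr)^{1/2}
 =\Bigl(\int_0^1\delta(s)^m\,ds\Bigr)^{1/2}.
\]
By convexity, $n^{-m/2}\leq A\leq\delta^{m/2}$.

\begin{lemma}
\label{lem:linear}
For every $p\geq2$,
\[
 \|\Delta\|_p\leq CA,\qquad \|\xi-\bar\xi-\Delta\|_p\leq C\delta^{1/2}A^2,\qquad
 \|Z-Z^{\tau,m}-Z\Delta\|_2\leq CA^2 .
\]
\end{lemma}

\begin{proof}
We follow \cite{col}, keeping track of the individual steps. Given $(X_0,V)$, the
integrals with respect to $Y$ are Gaussian. So the first bound follows from
\eqref{eq:e} and Minkowski's inequality.

For $m\leq2$ we have $\xi-\bar\xi=\Delta$. For $m>2$ we use
$\|\xi^m(j)-\xi^2(j)\|_p\leq C\delta_j^{3/2}$ and
$|\Gamma_{m,\delta_j}(z)-z|\leq\delta_j^{-2m}|z|^{2m+1}$. They give
$\|\xi-\bar\xi-\Delta\|_p\leq C\sum_j\delta_j^{m+3/2}$, which implies the second
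bound.

Since $h$ is bounded, $Z$ and $1/Z$ have all moments. As
$|\Gamma_{m,\delta_j}|\leq\delta_j$, we have
$\bar\xi\leq1+\sum_j\xi^{m\wedge2}(j)$. Given $(X_0,V)$, the last sum is Gaussian,
with mean and variance at most $C(1+\int_0^1|V_s-V_{\us}|^2ds)$. By Jensen's
inequality,
\[
 \|Z^{\tau,m}\|_4^4\leq C\sup_s\tE\exp\bigl(C|V_s-V_{\us}|^2\bigr),
\]
which is bounded for small $\delta$. The third bound now follows from the first
two and the inequality
\begin{equation}
\label{eq:exp}
 |e^x-e^{x'}-e^x(x-x')|\leq\tfrac12(e^x+e^{x'})(x-x')^2 .
\end{equation}
\end{proof}

Together with \eqref{eq:normalise}, the lemma gives
$\E\|\pi-\pi^{\tau,m}\|_\TV\leq2\tE|Z-Z^{\tau,m}|\leq CA$. This proves
Theorem~\ref{thm:tv}~i).

\subsection{Conditional expectations of the error}

Let $T$ be a bounded linear map from $L^2(P_V)$ to a separable Hilbert space. We
apply it to functions $F$ of $(X_0,V,Y)$ for each fixed $Y$, and write $\|TF\|_2$
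for the root mean square over $Y$ of the Hilbert norm of $TF$. The main example
is $T_\cG=\EV[\,\cdot\mid\cG]$, where $\cG\subset\mathcal F^V_1$ is a
$\sigma$-field. Put
\begin{align*}
 B&=\int_0^1\Bigl(e_0(s)+\sum_{i\geq1}h_i(X_s)e_i(s)\Bigr)ds,\\
 \mathcal U&=\{Z\}\cup\{Zh_k(X_r):1\leq k\leq d_Y,\ r\in[0,1]\}.
\end{align*}

\begin{lemma}
\label{lem:skorokhod}
With a constant that depends only on $d_Y$,
\[
 \|T(Z\Delta)\|_2\leq\|T(ZB)\|_2+C\max_{i\geq1}\sup_{G\in\mathcal U}
 \Bigl(\int_0^1\|T(Ge_i(s))\|_2^2\,ds\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Regard $u^i_s=Ze_i(s)$, $i\geq1$, as an $L^2(P_V)$-valued process on the Wiener
space of $Y$. Its Malliavin derivative at time $r$ in direction $k$ is
$Zh_k(X_r)e_i(s)$. By the product rule \cite[Proposition~1.3.3]{nualart}, its
Skorokhod integral is
\[
 Z\sum_{i\geq1}\int_0^1e_i(s)\,dY^i_s-Z\sum_{i\geq1}\int_0^1h_i(X_s)e_i(s)\,ds
 =Z\Delta-ZB .
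\]
The map $T$ commutes with this derivative and this integral. The second moment of
the Skorokhod integral of $Tu$ is at most the sum of the squared $L^2$-norms of
$Tu$ and of its derivative; this is \cite[Proposition~1.3.1]{nualart}, applied to
each coordinate in an orthonormal basis. The lemma follows.
\end{proof}

\begin{lemma}
\label{lem:finite}
\begin{enumerate}[label=\roman*)]
\item If $\Phi$ is bounded and $\mathcal F^V_1$-measurable, then
\[
 \|\EV[\Phi Z\Delta]\|_2\leq C\|\Phi\|_\infty\,\delta^{(m+1)/2}.
\]
\item Let $\eps>0$ and $k\geq1$. If $\cG\subset\mathcal F^V_1$ is generated by a
partition into at most $e^k$ events, then
\[
 \|T_\cG(Z\Delta)\|_2\leq C_\eps\sqrt k\,\delta^{(m+1)/2-\eps}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\gamma_s$ is $\mathcal F^V_{\us}$-measurable and that
$|\gamma_s|\leq v(s)$, with $v$ deterministic. Then
\begin{equation}
\label{eq:orth}
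 \Bigl\|\int_0^1\gamma_se_i(s)\,ds\Bigr\|_2\leq C\delta^{(m+1)/2}\|v\|_{L^2[0,1]}.
\end{equation}
Indeed, by \eqref{eq:e}, centring $e_i(s)$ given $\mathcal F^V_{\us}$ changes the
integral by at most $C\delta^m\|v\|_{L^2}$. After centring, the integrals over the
partition intervals are orthogonal, and the $j$th has norm at most
$C\delta^{(m+1)/2}\|v\|_{L^2[t_j,t_{j+1}]}$.

Replacing $h_i(X_s)$ by $h_i(X_{\us})$ changes $B$ by $O(\delta^{(m+1)/2})$ in
$L^2$. Since $\tE[Z^2\mid\mathcal F^V_1]\leq C$, we conclude from \eqref{eq:orth}
that
\begin{equation}
\label{eq:B}
 \|B\|_2+\|ZB\|_2\leq C\delta^{(m+1)/2}.
\end{equation}
In both parts it remains to bound the last term in Lemma~\ref{lem:skorokhod}. Fix
$G\in\mathcal U$ and $i$, and write $e=e_i$.

i) For fixed $Y$, duality in $L^2[0,1]$ and \eqref{eq:orth} give
\[
 \int_0^1|\EV[\Phi Ge(s)]|^2ds
 =\sup_{\|v\|_{L^2}=1}\Bigl|\EV\Bigl[\Phi G\int_0^1v(s)e(s)\,ds\Bigr]\Bigr|^2
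 \leq C\delta^{m+1}\EV[\Phi^2G^2].
\]
Integrating over $Y$ proves i).

ii) Put $b=\delta^{m/2-\eps}$. Let $\tilde e(s)$ be obtained by centring
$e(s)1_{\{|e(s)|\leq b\}}$ given $\mathcal F^V_{\us}$. By \eqref{eq:e} with large
$p$, the probability that $|e(s)|>b$ is $O(\delta^q)$ for every $q$. Together with
the second bound in \eqref{eq:e}, this gives
$\|e(s)-\tilde e(s)\|_4\leq C\delta^m$. So we may replace $e$ by $\tilde e$.

For a unit vector $v\in L^2[0,1]$, the variable $\int_0^1v\tilde e\,ds$ is a sum of
martingale differences, of which the $j$th is bounded by
$2b\sqrt\delta\,\|v\|_{L^2[t_j,t_{j+1}]}$. Azuma's inequality gives
\[
 P_V\Bigl(\Bigl|\int_0^1v\tilde e\,ds\Bigr|>x\Bigr)\leq
 2\exp\Bigl(-\frac{x^2}{8b^2\delta}\Bigr).
\]
Fix $Y$. For each atom $Q$ of $\cG$ choose a unit vector $v_Q$ in the direction of
the function $s\mapsto\EV[G\tilde e(s)\mid Q]$, and let
$M=\max_Q|\int_0^1v_Q\tilde e\,ds|$. Then
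$\|T_\cG(G\tilde e(\cdot))\|_{L^2[0,1]}\leq T_\cG(|G|M)$. A union bound gives
$\EV[M^4]^{1/2}\leq Cb^2\delta k$. Hence
\[
 \EV\int_0^1|T_\cG(G\tilde e(s))|^2ds\leq\EV[G^2M^2]\leq
 Cb^2\delta k\,\EV[G^4]^{1/2}.
\]
Integrating over $Y$ proves ii).
\end{proof}

Next we condition on iterated integrals. The \emph{signature} of level $N$ over
an interval is the family of iterated Stratonovich integrals of
$(V^0,\dots,V^{d_V})$ over that interval with multi-indices of length at most
$N$. Let $J_\alpha(r)$ denote these integrals over $[0,r]$. We use the following
consequence of Kusuoka and Stroock \cite[Theorem~A.6]{ks}: for every $N$, the
random variable
\begin{equation}
\label{eq:KS}
 \inf\Bigl\{\int_0^1\Bigl(\sum_{|\alpha|<N}c_\alpha J_\alpha(r)\Bigr)^2dr:\
 \sum_\alpha c_\alpha^2=1\Bigr\}
\end{equation}
has negative moments of all orders. The integration by parts in the next proof is
their method, applied to the signature instead of the signal.

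\begin{lemma}
\label{lem:signature}
Divide $[0,1]$ into intervals, called blocks, with endpoints in $\tau$ and lengths
at least $\ell$. Let $\cG$ be generated by $X_0$ and the signatures of level $N$
over the blocks. Then
\[
 \|T_\cG(Z\Delta)\|_2\leq C_N\,\ell^{-m/2}\delta^{m/2}A .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:skorokhod} and the definition of $B$, it suffices to prove that
\begin{equation}
\label{eq:local}
 \|T_\cG(Ge_i(s))\|_2\leq C\ell^{-m/2}\delta(s)^m
 \qquad(G\in\mathcal U,\ 0\leq i\leq d_Y).
\end{equation}
Let $[u,u+\lambda)$ be the block containing $s$, and hence also $\us$. Put
$V^\circ_r=\lambda^{-1/2}(V_{u+\lambda r}-V_u)$ for $r\in[0,1]$, with zeroth
component redefined to be $r$. In the tensor algebra on letters
$\mathbf x_0,\dots,\mathbf x_{d_V}$, truncated at level $N$, let
\[
 dS_r=\sum_{a=0}^{d_V}S_r\mathbf x_a\circ dV^{\circ,a}_r,\qquad S_0=1.
\]
Up to a deterministic scaling, $S_1$ is the signature over the block.

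\emph{Non-degeneracy.} For $a\geq1$ put $U^a_r=S_r\mathbf x_aS_r^{-1}$. Iterating
the identity
$d(S\mathbf xS^{-1})=\sum_bS[\mathbf x_b,\mathbf x]S^{-1}\circ dV^{\circ,b}$ gives
\[
 U^a_r=\sum_{|\alpha|<N}J^\circ_\alpha(r)\,\mathbf x_{[\alpha,a]},\qquad
 \mathbf x_{[\alpha,a]}=[\mathbf x_{\alpha_1},[\dots,[\mathbf x_{\alpha_{|\alpha|}},
 \mathbf x_a]\dots]],
\]
where $J^\circ_\alpha$ are the iterated integrals of $V^\circ$. Let $\mathfrak n$
be the span of all these brackets, with a fixed inner product. Define an operator
on $\mathfrak n$ by $\Sigma=\sum_{a\geq1}\int_0^1U^a_r\otimes U^a_r\,dr$. Every unit
vector $w\in\mathfrak n$ satisfies
$\sum_{a,\alpha}\langle w,\mathbf x_{[\alpha,a]}\rangle^2\geq c$. So
$\langle w,\Sigma w\rangle$ is at least $c$ times a copy of \eqref{eq:KS}, and
$\Sigma^{-1}$ has all moments.

\emph{Integration by parts.} Fix $X_0$ and $Y$. Until the last step, expectations,
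the Malliavin derivative $D$, its adjoint $D^*$ and the Sobolev spaces
$\mathbb D^{k,p}$ refer to $V$ alone. Let $\Phi$ be a smooth compactly supported
function of the signatures of all blocks. For $w\in\mathfrak n$, let
$\partial_w\Phi$ be its derivative in the variable $S_1$ in the direction $wS_1$.
This is a function of the same kind. Since
$D^a_{u+\lambda r}S_1=\lambda^{-1/2}U^a_rS_1$, we have
\begin{equation}
\label{eq:chain}
 D^a_{u+\lambda r}\Phi=\lambda^{-1/2}\sum_w\langle U^a_r,w\rangle\,\partial_w\Phi,
\end{equation}
where $w$ runs over an orthonormal basis of $\mathfrak n$. Define a process $v_w$
by $v^a_w(u+\lambda r)=\lambda^{-1/2}\langle\Sigma^{-1}w,U^a_r\rangle$ on the block,
and by zero elsewhere. All its Sobolev norms are finite, and by scaling they do
not depend on the block. By \eqref{eq:chain},
$\langle D\Phi,v_w\rangle_{L^2}=\partial_w\Phi$, and so
$\EV[H\,\partial_w\Phi]=\EV[\Phi\,D^*(Hv_w)]$ for smooth $H$. We iterate this
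identity and use the continuity of $D^*$ from $\mathbb D^{k+1,p}$ to
$\mathbb D^{k,p}$ \cite[Section~1.5]{nualart}. The result is
\begin{equation}
\label{eq:ibp}
 \bigl|\EV[H\,\partial_{w_1}\cdots\partial_{w_q}\Phi]\bigr|
 \leq C\,\EV[\Phi^2]^{1/2}\|H\|_{\mathbb D^{m,4}}\qquad(0\leq q\leq m).
\end{equation}

\emph{Conclusion.} Let $D^0$ be the identity. Using the duality between $D$ and the
It\^o integral once for each non-zero entry of $\alpha$, we obtain
\[
 \EV[\Phi Ge_i(s)]=\sum_{|\alpha|=m}\int_{\us<r_1<\dots<r_m<s}
 \EV\bigl[L^\alpha h_i(X_{r_1})\,D^{\alpha_1}_{r_1}\cdots D^{\alpha_m}_{r_m}(\Phi G)
 \bigr]\,dr .
\]
The domain has volume at most $\delta(s)^m$. By \eqref{eq:chain} and the product
rule, the integrand is a sum of a bounded number of terms
$\lambda^{-k/2}\EV[H\,\partial_{w_1}\cdots\partial_{w_q}\Phi]$ with $q\leq k\leq m$.
Here $H$ does not depend on $\Phi$. It is a product of $L^\alpha h_i(X_{r_1})$, a
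derivative kernel of $G$, and derivative kernels with respect to $V^\circ$ of
coordinates of $U$, where derivatives of order zero are included.

The pair formed by $X$ and the running log-likelihood solves an equation driven by
$(V,Y)$ with $C_b^\infty$ coefficients, and $S$ solves a linear equation. Hence
their derivative kernels of each order are bounded in every $L^p$, uniformly in
all time arguments and in $X_0$ \cite[Theorem~2.2.2 and its proof]{nualart}. Since
$Z$ has all moments, $\tE\|H\|_{\mathbb D^{m,4}}^2\leq C$ for almost every $r$. We
apply \eqref{eq:ibp}, take the supremum over $\Phi$ with $\EV[\Phi^2]\leq1$, and then
take the $L^2$-norm over $(X_0,Y)$. This gives \eqref{eq:local}.
\end{proof}

Taking a single block and using Lemma~\ref{lem:linear}, we get in particular
\begin{equation}
\label{eq:mass}
 \tE|\nu(\one)|\leq C\delta^{m/2}A .
\end{equation}

\subsection{The upper bounds}

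\begin{lemma}
\label{lem:upper}
\begin{enumerate}[label=\roman*)]
\item For bounded Borel $\varphi$,
$\E|\pi(\varphi)-\pi^{\tau,m}(\varphi)|\leq C\|\varphi\|_\infty\delta^{(m+1)/2}$.
\item If $\omega$ is H\"older, then $\E\|\pi-\pi^{\tau,m}\|_\omega\leq C\delta^m$.
\item If $\omega(u)\leq C\log^{-b}(1/u)$ for $u\leq1/2$, where $0\leq b\leq1/2$,
then $\E\|\pi-\pi^{\tau,m}\|_\omega\leq C_\eps\delta^{m/2+b-\eps}$ for every
$\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) follows from \eqref{eq:normalise}, Lemma~\ref{lem:linear} and
Lemma~\ref{lem:finite}~i).

For the other parts we use chaining, in the manner of Dudley~\cite{dudley}. Choose
$l_*$ with $2\delta\leq2^{-l_*}<4\delta$. Let $\cG_0\subset\dots\subset\cG_{l_*}$ be
sub-$\sigma$-fields of $\mathcal F^V_1$, let $X^{(l)}$ be $\cG_l$-measurable, and put
$w_l=\|\omega(|X_1-X^{(l)}|)\|_2$. For $\varphi\in\cB_\omega$ write
\[
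 \varphi(X_1)=\varphi(X^{(0)})+\sum_{l=1}^{l_*}
 \bigl(\varphi(X^{(l)})-\varphi(X^{(l-1)})\bigr)
 +\bigl(\varphi(X_1)-\varphi(X^{(l_*)})\bigr).
\]
The $l$th difference is $\cG_l$-measurable and has $L^2$-norm at most $w_{l-1}+w_l$.
For fixed $Y$, we multiply by $Z\Delta$, apply $\EV$ and use the Cauchy--Schwarz
inequality on each term. The resulting bound does not depend on $\varphi$. With
Lemma~\ref{lem:linear} it gives
\begin{equation}
\label{eq:chaining}
 \tE\|\nu\|_\omega\leq C\delta^m+\|T_{\cG_0}(Z\Delta)\|_2
 +\sum_{l=1}^{l_*}(w_{l-1}+w_l)\|T_{\cG_l}(Z\Delta)\|_2+Cw_{l_*}\delta^{m/2}.
\end{equation}

ii) Let $\omega(u)\leq Cu^\theta$, and fix an integer $N>m/\theta$. At level $l$ take
the blocks with endpoints $\underline{i2^{-l}}$, $0\leq i\leq2^l$. Their lengths lie
between $2^{-l-1}$ and $2^{-l+1}$. Let $\cG_l$ be the $\sigma$-field of
Lemma~\ref{lem:signature} for these blocks. The blocks are nested, so the $\cG_l$
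increase by Chen's identity. Let $X^{(l)}$ be the terminal value of the strong
It\^o--Taylor scheme of order $N/2$ on these blocks. It is $\cG_l$-measurable,
because iterated It\^o integrals of length at most $N$ are linear functions of the
signature of level $N$. By \cite[Theorem~10.6.3]{kp},
$\|X_1-X^{(l)}\|_2\leq C2^{-lN/2}$, and hence $w_l\leq C2^{-lN\theta/2}$.
Lemma~\ref{lem:signature} gives $\|T_{\cG_l}(Z\Delta)\|_2\leq C2^{lm/2}\delta^m$.
Since $N\theta>m$, the right-hand side of \eqref{eq:chaining} is $O(\delta^m)$.

iii) Put $r_l=\exp(2^l)$. Take a $1/r_l$-net of the centred ball of radius $r_l$ with
at most $Cr_l^{2d_X}$ points, and let $X^{(l)}$ be a point of the net nearest to
$X_1$. Then
\[
 w_l\leq\omega(1/r_l)+2P(|X_1|>r_l)^{1/2}\leq C2^{-bl}.
\]
The $\sigma$-field $\cG_l=\sigma(X^{(0)},\dots,X^{(l)})$ has at most $\exp(C2^l)$
atoms. By Lemma~\ref{lem:finite}~ii), the right-hand side of \eqref{eq:chaining} is
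at most
\[
 C\delta^{m/2+b}+C_\eps\,\delta^{(m+1)/2-\eps/2}\sum_{l=0}^{l_*}2^{(1/2-b)l}
 \leq C_\eps\,\delta^{m/2+b-\eps}.
\]
In both cases \eqref{eq:normalise} completes the proof.
\end{proof}

\subsection{A signal that records its path}

From now on $d_V=d_Y=1$. Test functions will be produced by the following
consequence of the concavity of $\omega$:
\begin{equation}
\label{eq:scale}
 |\Psi|\leq1\ \text{ and }\ \operatorname{Lip}(\Psi)\leq2/u
 \quad\Longrightarrow\quad\tfrac12\omega(u)\Psi\in\cB_\omega .
\end{equation}
Let $R$ be a positive integer. For $l\geq0$ and $2^l\leq k<2^{l+1}$ put
\[
 s_k=(k-2^l+1)2^{-l},\qquad b_k=Rk^2,\qquad d_k=\lfloor b_kV_{s_k}\rfloor,\qquad
 \eps_k=\prod_{i=1}^k\frac1{8b_i^2},
\]
and let $\eps_0=1$. We call $d_1,d_2,\dots$ the \emph{digits} of $V$. Every dyadic
time in $(0,1]$ occurs infinitely often among the $s_k$, so the digits determine
the path.

\begin{lemma}
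\label{lem:memory}
There are $a\in C_b^\infty(\R^2)$ and a Borel set $\Omega_0$ of paths, of Wiener
measure at least $1-17/R$, with the following properties. On $\Omega_0$ we have
$|d_k|\leq b_k^2$ for all $k$. If two paths in $\Omega_0$ differ in one of their first
$K$ digits, then their values of $\int_0^1a(s,V_s)\,ds$ differ by at least
$\eps_K/2$. In particular, this integral is injective on $\Omega_0$.
\end{lemma}

\begin{proof}
By rescaling a fixed bump function, choose smooth probability densities $\chi_k$
supported in $[s_k-b_k^{-6},s_k]$ and $\chi_k'$ supported in $[-b_k^{-2},b_k^{-2}]$;
the prime is only a label. Since $s_k\geq1/k$, the first interval lies in $[0,1]$.
Let $\psi_k$ be the convolution of $\chi_k'$ with the staircase
$x\mapsto\lfloor b_kx\rfloor1_{[-b_k,b_k)}(x)$, so that $|\psi_k|\leq b_k^2$. Define
\[
 a(s,x)=\sum_{k\geq1}\eps_k\,\chi_k(s)\,\psi_k(x).
\]
Each derivative of $\chi_k(s)\psi_k(x)$ is bounded by a polynomial in $k$, while
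$\eps_k\leq8^{-k}$. Hence $a\in C_b^\infty$.

Let $\Omega_0$ be the set of paths such that, for all $k$,
\[
 |V_{s_k}|<b_k,\qquad
 \sup_{s_k-b_k^{-6}\leq s\leq s_k}|V_s-V_{s_k}|\leq b_k^{-2},\qquad
 \operatorname{dist}(V_{s_k},b_k^{-1}\mathbb Z)>2b_k^{-2}.
\]
By the inequalities of Chebyshev and Doob, each of the first two conditions fails
with probability at most $b_k^{-2}$. The density $p$ of $V_{s_k}$ is unimodal and
bounded by $\sqrt k\leq b_k$. So
$\sum_{i\in\mathbb Z}p(x+i/b_k)\leq b_k+\max p\leq2b_k$ for every $x$, and the third
condition fails with probability at most $8/b_k$. The total probability of failure
is at most $\sum_k10/b_k\leq17/R$.

On $\Omega_0$ the staircase equals $d_k$ within distance $2b_k^{-2}$ of $V_{s_k}$. Hence
$\psi_k(V_s)=d_k$ on the support of $\chi_k$, and
\[
 \int_0^1a(s,V_s)\,ds=\sum_{k\geq1}\eps_kd_k,\qquad
 \Bigl|\sum_{i>k}\eps_id_i\Bigr|\leq\sum_{i>k}\frac{\eps_{i-1}}8\leq\frac{\eps_k}7 .
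\]
If the digits of two paths first differ at $k\leq K$, then the two sums differ by at
least $\eps_k-2\eps_k/7\geq\eps_K/2$.
\end{proof}

Put $g=\sin+\cos$, and consider the smooth system
\begin{equation}
\label{eq:system}
 X_s=\Bigl(s,\ V_s,\ \int_0^sa(r,V_r)\,dr\Bigr),\qquad h(x)=g(x_2).
\end{equation}
On functions of $x_2$ alone, $L^1=\partial_2$ and $L^0=\frac12\partial_2^2$. So $Z$,
$Z^{\tau,m}$ and $\Delta$ are the same as for the signal $V$ with sensor $g$. The
constants in their estimates therefore do not depend on $R$.

Define the Hermite polynomials by $\sum_kz^kH_k(x,r)=\exp(zx-z^2r/2)$. For
$\alpha=(1,\dots,1)$ of length $m$ we have
$I_\alpha(\one)_{u,s}=H_m(V_s-V_u,s-u)$, with second moment $(s-u)^m/m!$. Regard $h_0$
and $h_1=g$ as functions of one variable, and set
\[
 e_i^*(s)=h_i^{(m)}(V_{\us})\,H_m(V_s-V_{\us},s-\us),\qquad
 \Delta^*=\sum_{i=0}^1\int_0^1e_i^*(s)\,dY^i_s .
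\]
Every other multi-index of length $m$ contains a zero. So the moment bound for
iterated integrals gives
\begin{equation}
\label{eq:star}
 \|e_i(s)-e_i^*(s)\|_2\leq C\delta(s)^{(m+1)/2},\qquad
 \|\Delta-\Delta^*\|_2\leq C\delta^{1/2}A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tv} ii)]
The idea is to build a test function that reads off the sign of $\Delta$.

\emph{Step 1: the size of $\Delta$.} Since $g^{(m)}(x)^2=1\pm\sin2x$, we have
$\tE[g^{(m)}(V_u)^2]=1$ for all $u$. The two terms of $\Delta^*$ are orthogonal, so
$\|\Delta^*\|_2^2\geq A^2/(m+1)!$. By \eqref{eq:star}, $\|\Delta\|_2\geq cA$. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:linear} now give
\[
 \tE[Z|\Delta|]\geq\frac{\|\Delta\|_2^4}{\tE[Z^{-1}|\Delta|^3]}\geq cA .
\]

\emph{Step 2: recovering $\Delta$ from the digits.} Choose $l$ with $Rn\leq2^l<2Rn$,
and put $K=2^{l+1}-1$. Let $\hat V_s=d_k/b_k$, where $k$ is the least index in
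$[2^l,K]$ with $s_k\geq s$. With $\eta=(Rn)^{-1/2}$ we have
$\|V_s-\hat V_s\|_p\leq C_p\,\eta$ for all $s$ and $p$. Define $\hat e_i$ and
$\hat\Delta$ like $e_i^*$ and $\Delta^*$, with $\hat V$ in place of $V$. Then
$\hat\Delta$ is a function of $Y$ and $d_1,\dots,d_K$. As $h_i^{(m)}$ is bounded and
Lipschitz, and $|\partial_xH_m(x,r)|\leq C(|x|+\sqrt r)^{m-1}$, we have
\[
 \|e_i^*(s)-\hat e_i(s)\|_2\leq C\eta\bigl(\delta(s)^{1/2}+\eta\bigr)^{m-1}
 \leq CR^{-1/2}\bigl(\delta(s)^{m/2}+n^{-m/2}\bigr).
\]
Since $n^{-m/2}\leq A$, it follows that
$\|\Delta-\hat\Delta\|_2\leq C(\delta^{1/2}+R^{-1/2})A$.

\emph{Step 3: the test function.} Finitely many strings $(d_1,\dots,d_K)$ occur on
$\Omega_0$. By Lemma~\ref{lem:memory}, the corresponding sets of values of $X_1$ are at
mutual distance at least $\eps_K/2$. Any assignment of signs to these sets thus
extends to a function on $\R^3$ that is bounded by one and has Lipschitz constant at
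most $4/\eps_K$. Hence there is such a function $\Psi_Y$, depending measurably on $Y$,
with $\Psi_Y(X_1)=\operatorname{sgn}\hat\Delta$ whenever $V\in\Omega_0$. Here
$\operatorname{sgn}0=1$. Consequently
\[
 \Psi_Y(X_1)\Delta\geq|\Delta|-2|\Delta-\hat\Delta|
 -2|\Delta|\,1_{\{V\notin\Omega_0\}} .
\]
We multiply by $Z$, take expectations, and use Steps 1 and 2 and
Lemma~\ref{lem:memory}. This gives
\begin{equation}
\label{eq:decode}
 \tE[\Psi_Y(X_1)Z\Delta]\geq\bigl(c-C\delta^{1/2}-CR^{-1/2}\bigr)A,
\end{equation}
where $c$ and $C$ depend only on $m$. Fix $R$ large and $\delta_0$ small. By
Lemma~\ref{lem:linear}, \eqref{eq:normalise} and \eqref{eq:mass},
\[
 \E|\pi(\Psi_Y)-\pi^{\tau,m}(\Psi_Y)|\geq cA\geq c\,n^{-m/2}.
\]
Finally, $K<4Rn$ implies $\log(2/\eps_K)\leq Cn\log n$. An application of
\eqref{eq:scale} with $u=\eps_K/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv} iii)]
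We use the system \eqref{eq:system} and take $m=1$. After adding a bounded number of
points, we may assume that the sampling times form a partition $\tau$ with small
mesh. We couple two observation paths with the same samples; compare~\cite{my}. Let
$Y^\tau$ be the piecewise linear interpolation of $Y$ on $\tau$, and let
$Y'=2Y^\tau-Y$. Under $\tilde P$ this is a Brownian motion, independent of $V$, that
agrees with $Y$ on $\tau$. A prime will denote evaluation at $Y'$.

Both $\hat\pi$ and $\bar\xi$ are unchanged when $Y$ is replaced by $Y'$. Thus
\begin{align*}
 2\,\E\|\pi-\hat\pi\|_\TV
 &=\tE\|\rho-\rho(\one)\hat\pi\|_\TV+\tE\|\rho'-\rho'(\one)\hat\pi\|_\TV\\
 &\geq\tE\|\rho-\rho'\|_\TV-\tE|\nu(\one)-\nu'(\one)| .
\end{align*}
The last term is at most $C\delta^{1/2}A$ by \eqref{eq:mass}. Put
$\Theta=\xi-\xi'=\Delta-\Delta'$. Then $\|\Theta\|_p\leq CA$, and \eqref{eq:exp} gives
$\|Z-Z'-Z\Theta\|_2\leq CA^2$.

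Let $\bar e_1^*$ be the average of $e_1^*$ over each partition interval. Then
\[
 \Delta^*-(\Delta^*)'=2\int_0^1(e_1^*-\bar e_1^*)\,dY,\qquad
 \|\Delta^*-(\Delta^*)'\|_2^2=4\sum_j\frac{\delta_j^2}6=\frac23A^2 .
\]
So $\|\Theta\|_2\geq cA$. The variable $\hat\Theta=\hat\Delta-\hat\Delta'$ is a function
of $Y$ and $d_1,\dots,d_K$, and
$\|\Theta-\hat\Theta\|_2\leq2\|\Delta-\hat\Delta\|_2$. Only these properties of
$(\Delta,\hat\Delta)$ were used to derive \eqref{eq:decode}. It therefore holds with
$\Theta$ in place of $\Delta$, for a suitable $\Psi_Y$. For $R$ large and $\delta$ small
we obtain $\tE\|\rho-\rho'\|_\TV\geq cA$, and the claim follows.
\end{proof}

\subsection{The remaining lower bounds}

A modulus that is not H\"older can detect amplitudes smaller than every power of the
mesh. This is enough to read the noise on one partition interval.

\begin{lemma}
\label{lem:window}
If $m\geq2$ and $\omega$ is not H\"older, then $q_m(\omega)\leq(m+1)/2$.
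\end{lemma}

\begin{proof}
For every $k\geq1$ there is an integer $n_k\geq2^{k^2}$ with
$\omega(n_k^{-k})\geq n_k^{-1/k}$. Otherwise monotonicity would give
$\omega(u)\leq2u^{1/k^2}$ for all small $u$. Put $u_k=n_k^{-k}$. Choose non-negative
functions $\chi\in C_c^\infty(0,1)$ and $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with
$\int\chi^2=1$ and $\vartheta(0)=1$, and set
\[
 a(s,x)=\sum_{k\geq1}u_kn_k^{1/2}\chi(n_ks)\,\vartheta(x-k).
\]
The terms have disjoint supports, and $\sup_ku_kn_k^p<\infty$ for every $p$. Hence
$a\in C_b^\infty$. Let $\Lambda$ be independent of the noises, with
$P(\Lambda=k)=2^{-k}$, and consider the smooth system
\[
 X_s=\Bigl(s,\ V_s,\ \int_0^sa(r,\Lambda)\,dV_r,\ \Lambda\Bigr),\qquad h(x)=g(x_2).
\]
Its likelihoods are those of \eqref{eq:system}. Take the uniform partition with
$\delta=1/n_k$. On $\{\Lambda=k\}$ the third coordinate of $X_1$ is $u_k\zeta$, where
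$\zeta=\delta^{-1/2}\int_0^\delta\chi(s/\delta)\,dV_s$ is standard normal. Define
\[
 \mathcal R=\EV[g(\zeta)Z\Delta],\qquad\Upsilon=\delta^{-1/2}Y_\delta .
\]
Under $P$ we have $\Delta=\int_0^1e_1\,dW+B$ and
$\Upsilon=\delta^{-1/2}\bigl(W_\delta+\int_0^\delta g(V_s)\,ds\bigr)$, with $W$
independent of $V$. By \eqref{eq:B} and \eqref{eq:star},
\[
 \tE[\Upsilon\mathcal R]=\E[\Upsilon g(\zeta)\Delta]
 =\delta^{-1/2}\int_0^\delta\E[g(\zeta)e_1^*(s)]\,ds+O(\delta^{m/2+1}).
\]
Let $\kappa(s)=\E[\zeta V_s]=\delta^{1/2}\int_0^{s/\delta}\chi$. We expand the identity
$\E[g(\zeta)e^{zV_s-z^2s/2}]=\E[g(\zeta+z\kappa(s))]$ in powers of $z$. For $s<\delta$
this gives
\[
 \E[g(\zeta)e_1^*(s)]=g^{(m)}(0)\,\E[g^{(m)}(\zeta)]\,\frac{\kappa(s)^m}{m!}
 =e^{-1/2}\,\frac{\kappa(s)^m}{m!}.
\]
So $\tE[\Upsilon\mathcal R]\geq c\delta^{(m+1)/2}$ for large $k$. On the other hand,
Lemma~\ref{lem:finite}~i) gives, for every $x>0$,
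\[
 \tE[\Upsilon\mathcal R]\leq x\,\tE|\mathcal R|
 +C\delta^{(m+1)/2}\|\Upsilon1_{\{|\Upsilon|>x\}}\|_2 .
\]
Since $\Upsilon$ is standard normal under $\tilde P$, a large fixed $x$ yields
$\tE|\mathcal R|\geq c\delta^{(m+1)/2}$.

By \eqref{eq:scale}, there is $c_0>0$ such that all the functions
$\varphi_k(x)=c_0\,\omega(u_k)\vartheta(x_4-k)g(x_3/u_k)$ belong to $\cB_\omega$. Note
that $2^{-k}\geq\delta^{1/k}$ and $\omega(u_k)\geq\delta^{1/k}$. Since $m\geq2$,
Lemma~\ref{lem:linear}, \eqref{eq:normalise} and \eqref{eq:mass} give, for large $k$,
\[
 \E|\pi(\varphi_k)-\pi^{\tau,m}(\varphi_k)|
 \geq c_0\,\omega(u_k)\bigl(2^{-k}\tE|\mathcal R|-C\delta^m\bigr)
 \geq c\,\delta^{(m+1)/2+2/k}.
\]
Let $p>(m+1)/2$. The set $\cB_\omega$ is the unit ball of a Banach space. Along our
partitions, the bounded linear maps
$\varphi\mapsto\delta^{-p}(\pi(\varphi)-\pi^{\tau,m}(\varphi))$ from this space to $L^1(P)$
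have unbounded norms. By the uniform boundedness principle they are unbounded at
some single $\varphi\in\cB_\omega$. Thus $q_m(\omega)\leq p$.
\end{proof}

\begin{lemma}
\label{lem:orderm}
For every $m$ and every modulus, $q_m(\omega)\leq m$.
\end{lemma}

\begin{proof}
Let $X_s=(s,\Lambda)$ with $\Lambda$ uniform on $\{0,1\}$, and let $h\in C_b^\infty$ equal
$x_2e^{x_1}$ near $[0,1]^2$. Take uniform partitions. On $\{\Lambda=0\}$ both
likelihoods equal one, so $\rho(\one)\geq1/2$. From now on, evaluate $\xi$, $\bar\xi$ and
$\Delta$ at $\Lambda=1$. The two filters give the set $\{x_2=1\}$ the masses
$(1+e^{-\xi})^{-1}$ and $(1+e^{-\bar\xi})^{-1}$.

Here $e_1(s)\geq(s-\us)^m/m!$. So under $\tilde P$ the variable $\Delta$ is Gaussian,
with standard deviation at least $c\delta^m$. By Lemma~\ref{lem:linear},
$\|\xi-\bar\xi-\Delta\|_2\leq C\delta^{m+1/2}$. Hence, for suitable constants, the event
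$\{|\xi|\leq C,\ |\xi-\bar\xi|\geq c\delta^m\}$ has $\tilde P$-probability at least $1/2$.
It depends only on $Y$, so it has $P$-probability at least $1/4$. On this event the
two masses differ by at least $c\delta^m$. It remains to take
$\varphi(x)=\frac12\omega(1)\min\{|x_2|,1\}$, which lies in $\cB_\omega$ by
\eqref{eq:scale}.
\end{proof}

We can now assemble the second main result.

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Part i) follows from Lemma~\ref{lem:upper}~ii) and Lemma~\ref{lem:orderm}.

Suppose that $\omega$ is not H\"older. Lemma~\ref{lem:upper}~i) gives the stated
estimate for a single test function, and so $q_m(\omega)\geq(m+1)/2$. The reverse
inequality is Lemma~\ref{lem:window} for $m\geq2$ and Lemma~\ref{lem:orderm} for $m=1$.
Together with Lemma~\ref{lem:upper}~iii), this yields
\[
 \frac m2+\min\Bigl\{\beta(\omega),\frac12\Bigr\}\leq p_m(\omega)\leq q_m(\omega)
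 =\frac{m+1}2 .
\]
It remains to show that $p_m(\omega)\leq m/2+\beta(\omega)$. Suppose that
$0<b<p_m(\omega)-m/2$. Theorem~\ref{thm:tv}~ii), applied to uniform partitions, gives
$\omega(e^{-Cn\log n})=O(n^{-b})$. For small $u$, the largest $n$ with
$u\leq e^{-Cn\log n}$ satisfies $n\geq c\log(1/u)/\log\log(1/u)$. By monotonicity,
\[
 \omega(u)\leq C\Bigl(\frac{\log\log(1/u)}{\log(1/u)}\Bigr)^b .
\]
Hence $\beta(\omega)\geq b$, and the theorem follows.
\end{proof}

\end{document}
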